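# Decoupled Bayesian Optimization Pays Additively for Unknown Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained Bayesian optimization with *decoupled queries*, each round evaluates either the objective or one of $m$ constraints. For general kernels, the known regret bound has order $\sqrt{m\gamma_TT}$, where $\gamma_T$ is the maximum information gain. Evaluating all functions in turn gives the same order, so this bound shows no benefit from choosing among them.

We prove that the product $m\gamma_T$ can be replaced by a sum. For every kernel, our algorithm keeps the cumulative violation of every constraint at $\tilde O(\sqrt{(m+\gamma_T)T})$, with no cancellation between rounds and no strict feasibility assumption. Its objective regret and average violation are $\tilde O(\sqrt{\gamma_TT})$, as if all functions had been observed in every round. These rates are optimal in the worst case, up to logarithms.

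For the stricter regret that charges the worst function of each round, we show that the product is unavoidable in general and that concavity removes it. Arbitrary bounded concave functions of $d$ variables admit regret $\tilde O(\sqrt{(m+d^5)T})$, which is minimax optimal up to logarithms when $m\ge d^5$.

## 1 Introduction

An expensive design often has to pass many tests, and each test is a separate experiment. *Bayesian optimization* (BO) with decoupled queries models this situation: the learner chooses an input and also the function to evaluate there (Gelbart et al., 2014). Methods based on entropy search (Hernández-Lobato et al., 2016) and the knowledge gradient (Lin et al., 2025) show empirically that the second choice can save many evaluations.

Most regret analyses assume *coupled* queries, in which every function is observed in every round (Guo et al., 2022; Gangrade et al., 2022; Xu et al., 2023). Our starting point is the decoupled algorithm UCB-D of Nguyen et al. (2024). With $m$ constraints and $T$ evaluations, its regret is $\tilde O(\sqrt{m\gamma_TT})$. The decoupled analysis of Zhang et al. (2023) likewise adds up the information gains of all functions. For finitely many unrelated arms, Cai and Kandasamy (2025) give gap-dependent identification bounds.

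The rate $\sqrt{m\gamma_TT}$ is the cost of learning every constraint separately. With a common kernel, a coupled algorithm attains it by spending $m+1$ evaluations on each input. This leaves a basic question unanswered: must a learner that wants to satisfy $m$ unknown constraints pay for learning each of them?

Additive costs are known in a different model. Collaborative learning (Blum et al., 2017) and on-demand sampling (Haghtalab et al., 2022) find one predictor that is good on many distributions, with a sample size roughly additive in the number of distributions and the model complexity. There, a sample reveals a whole loss function or a gradient, and only the final output is judged. Carmon et al. (2021) also judge only the output, using exact gradients. In our problem a query returns one noisy number, and every query is charged for the constraints it violates, including those that are not observed.

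We show that the cost is additive here too. The table omits logarithmic factors, and Sec. 2 defines its criteria.

| Criterion | From Nguyen et al. (2024) | This paper | Lower bound |
|---|---|---|---|
| Objective regret, average violation | $\sqrt{m\gamma_TT}$ | $\sqrt{\gamma_TT}$ | matching |
| Violation of every constraint | $\sqrt{m\gamma_TT}$ | $\sqrt{(m+\gamma_T)T}$ | matching |
| Joint regret | $\sqrt{m\gamma_TT}$ | $\sqrt{m\gamma_TT}$ | matching |
| Joint regret, all bounded concave functions | not covered | $\sqrt{(m+d^5)T}$ | $\sqrt{mT}$ |

Sec. 3 obtains the first three rows with a single algorithm. It learns only a few constraints accurately and uses random audits to decide which ones. Sec. 4 obtains the last row through a recursion of midpoints, and Sec. 5 gives the lower bounds.

Several ingredients come from earlier work. Sampling constraints, doubling the weights of violated ones, and keeping a working set are due to Clarkson (1995). The cutting routine in App. B follows the approach to noisy convex optimization of Agarwal et al. (2011), Lattimore and György (2021), and Carpentier (2024). The search for the optimal value is in the spirit of level methods (Lemaréchal et al., 1995). Our contribution is to control the regret incurred on unobserved constraints while these tools are running.

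## 2 Decoupled Queries and Regret Definitions

Let $f$ be the objective, let $\mathcal C$ be a set of $m\ge1$ constraints on a domain $\mathcal X$, and write $\mathcal F\triangleq\{f\}\cup\mathcal C$. After absorbing the thresholds into the constraints, the problem is
$$f^*\triangleq\max\{f(\mathbf x):\ \mathbf x\in\mathcal X,\ c(\mathbf x)\ge0\ \ \forall c\in\mathcal C\}.$$
We assume that a maximizer $\mathbf x^*$ exists. The feasible region may be a single point.

In round $t\le T$, the learner selects $\mathbf x_t\in\mathcal X$ and $h_t\in\mathcal F$. It observes $h_t(\mathbf x_t)$ plus independent centered Gaussian noise of variance at most 1. The horizon $T$ is known.

**Regrets.** Following Nguyen et al. (2024), put
$$r_f(\mathbf x)\triangleq(f^*-f(\mathbf x))^+,\qquad r_c(\mathbf x)\triangleq(-c(\mathbf x))^+,\qquad r\triangleq\max_{h\in\mathcal F}r_h,\qquad s\triangleq\sum_{h\in\mathcal F}r_h .$$
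The *individual regrets* and the *joint regret* are
$$R_{h,T}\triangleq\sum_{t\le T}r_h(\mathbf x_t),\qquad R_T\triangleq\sum_{t\le T}r(\mathbf x_t).$$
Both sums run over all rounds, whichever function is evaluated. The quantity $R_{c,T}$ is the cumulative violation studied by Guo et al. (2022) and Xu et al. (2023). The joint regret $R_T\ge\max_hR_{h,T}$ is the criterion of Nguyen et al. (2024).

**Checks.** Fix $\delta\in(0,1)$ and let $\Lambda\triangleq\lceil C\log(2mT/\delta)\rceil$ for a large absolute constant $C$. In Secs. 3 and 4 and their proofs, $\tilde O$ hides only powers of $\Lambda$.

Let $g\le2$ be a known constant minus a member of $\mathcal F$. The operation $\mathrm{Check}(g,\mathbf x,a)$ averages $\lceil32\Lambda/a^2\rceil$ fresh evaluations of $g(\mathbf x)$. It is *positive* if the average exceeds $3a/4$, and *negative* otherwise. For $a\ge2$ it is declared negative without any evaluation. A check takes $O(\Lambda/a^2)$ rounds and, except with probability $2e^{-\Lambda}$,
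$$\text{positive}\ \Rightarrow\ g(\mathbf x)>a/2,\qquad\qquad\text{negative}\ \Rightarrow\ g(\mathbf x)\le a. \tag{1}$$

## 3 Optimistic Bayesian Optimization with Audited Constraints

As in Nguyen et al. (2024), $\mathcal X$ is finite in this section. We use the model only through its confidence intervals.

**Assumption 3.1.** There are a known $\Gamma\ge1$ and intervals $[l_{h,t-1}(\mathbf x),u_{h,t-1}(\mathbf x)]$, computed from past observations, with the following property. Under any query rule, with probability at least $1-\delta$:

(a) $r_c\le1$ for all $c\in\mathcal C$, and $h(\mathbf x)$ lies in its interval for all $h$, $\mathbf x$ and $t\le T$;

(b) for every $h$, $\ \sum_{t\le T:\,h_t=h}\big(u_{h,t-1}(\mathbf x_t)-l_{h,t-1}(\mathbf x_t)\big)^2\le\Gamma$.

**Remark 3.2 (Gaussian processes).** Take independent Gaussian process (GP) priors with constant means and arbitrary kernels bounded by 1. Let $\beta_t=2\log(|\mathcal F||\mathcal X|t^2\pi^2/6\delta)$. By Lemmas 5.1 and 5.4 of Srinivas et al. (2010), the intervals $\mu_{h,t-1}\pm\beta_t^{1/2}\sigma_{h,t-1}$ are valid with probability $1-\delta$, and their squared widths sum to at most $8\beta_T\gamma_{h,T}/\log2$.

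If the intervals are valid and the realization is feasible, then $r_c(\mathbf x)\le|c(\mathbf x^*)-c(\mathbf x)|\le2\beta_T^{1/2}$. Dividing all functions by $2\beta_T^{1/2}$ therefore gives Assumption 3.1 on feasible realizations, with $\Gamma=O(1+\gamma_T)$ and $\gamma_T\triangleq\max_h\gamma_{h,T}$. In these units, Theorem 3.3 of Nguyen et al. (2024) reads $R_T\le\sqrt{(m+1)\Gamma T}$.

### 3.1 Input Query and Function Query

The algorithm proceeds in *steps*, each consisting of one or more rounds at the same input. We drop the time index of the current intervals. Step $j$ uses the optimistic input of UCB-D,
$$\mathbf z_j\in\arg\max\{u_f(\mathbf x):\ u_c(\mathbf x)\ge0\ \ \forall c\in\mathcal C\}. \tag{2}$$
When the intervals are valid, $\mathbf x^*$ belongs to the set in (2). If the set is empty, any input may be used. Put $U_f\triangleq(u_f-l_f)(\mathbf z_j)$ and $U_c\triangleq(-l_c(\mathbf z_j))^+$. Validity and (2) give
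$$r_h(\mathbf z_j)\le U_h\le(u_h-l_h)(\mathbf z_j)\qquad\forall h\in\mathcal F. \tag{3}$$

UCB-D evaluates the function with the largest $U_h$, so it may end up learning every constraint to the same accuracy. We instead give each function a *price* $\pi_h\ge1$ and evaluate a maximizer in
$$\rho_j\triangleq\max_{h\in\mathcal F}U_h/\pi_h. \tag{4}$$
Nguyen et al. (2024, Remark 3.4) propose this ratio for functions with real evaluation costs. Our prices are fictitious and are drawn by lottery.

Each constraint has a weight $w_c$, initially $1/m$. Up to logarithms, it has price at most $q$ with probability about $qw_c$. Few constraints are cheap, so little has to be learned accurately. At the same time, any heavy set of constraints contains a cheap one. Since $r_c(\mathbf z_j)\le\pi_c\rho_j$, the badly violated constraints must have small total weight.

### 3.2 Audits

A small weighted violation still allows one light constraint to be violated forever. To prevent this, the algorithm *audits* constraints at random and doubles the weight of any that it catches.

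An audit for a violation of size $a$ is drawn with probability proportional to $a$. The number of times a constraint is caught then tracks its cumulative violation. The total weight stays small, so no constraint can be caught more than logarithmically often. An audit tests one function at one input, and its cost does not involve the kernel. This is why $m$ and $\Gamma$ separate.

Let $\mathcal Q\triangleq\{1,2,4,\dots,\bar q\}$, where $\bar q$ is the power of two in $[\sqrt m,2\sqrt m)$. Set
$$\Lambda'\triangleq\Lambda+\log|\mathcal X|,\qquad\Gamma'\triangleq\Gamma\Lambda',\qquad\alpha\triangleq\big((m+\Gamma')T\big)^{-1/2},\qquad\eta\triangleq m\alpha .$$

> **Algorithm 1: UCB-A** (stopped after $T$ evaluations)
>
> $\mathrm{Raise}(c,\Delta)$: add $\Delta$ to $w_c$. Independently for each $q\in\mathcal Q$, let $c$ *win a $q$-lottery* with probability $1-e^{-\Lambda'q\Delta}$. On a win, set $\pi_c\leftarrow\min(\pi_c,q)$.
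>
> Set $\pi_f=1$. For each $c$, set $\pi_c=\bar q$ and $w_c=0$, then call $\mathrm{Raise}(c,1/m)$.
>
> For $j=1,2,\dots$:
> 1. Compute $\mathbf z_j$ and $\rho_j$ from (2) and (4). Evaluate a maximizer of (4) at $\mathbf z_j$. Put $\bar\rho_j=\max(\rho_j,\eta)$.
> 2. For each $(c,q)\in\mathcal C\times\mathcal Q$ with $a\triangleq2q\bar\rho_j\le1$, independently with probability $\alpha a$, run the audit $\mathrm{Check}(-c,\mathbf z_j,a)$.
> 3. Call $\mathrm{Raise}(c,w_c)$ once for each $c$ with a positive audit. Update the intervals with all observations.

App. A proves the following result.

**Theorem 3.3.** *Under Assumption 3.1, with probability at least $1-2\delta$, Algorithm 1 satisfies*
$$\max_{c\in\mathcal C}R_{c,T}=O\Big(\Lambda^2\sqrt{(m+\Gamma')T}\Big)$$
*and, simultaneously,*
$$R_{f,T}=O\big(\Lambda^2\sqrt{\Gamma'T}\big),\qquad\frac1m\sum_{c\in\mathcal C}R_{c,T}=O\big(\Lambda^3\sqrt{\Gamma'T}\big),\qquad R_T=O\big(\Lambda^2\sqrt{m\Gamma'T}\big).$$

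In the GP model, $\Gamma'$ is $\gamma_T$ up to a logarithmic factor. With one evaluation per round, as many as $\gamma_T$ constraints can therefore all be held to the rate of unconstrained GP-UCB.

### 3.3 Estimator of the Optimal Solution

Nguyen et al. (2024, Lemma 3.5) judge their estimator by $s$ and state a bound of order $m^{3/2}\sqrt{\Gamma/T}$. The lottery saves a factor $\sqrt m$, as App. A also shows.

**Corollary 3.4.** *Let $\tilde{\mathbf x}$ be the input $\mathbf z_j$ with the smallest $\rho_j$. On the event of Theorem 3.3, $s(\tilde{\mathbf x})=\tilde O(m\sqrt{\Gamma'/T})$.*

## 4 Joint Regret of Concave Problems

The joint regret can be large even when every individual regret is small, because each input may violate a different constraint. Sec. 5 shows that this forces the product $m\Gamma$ in general. For concave functions, averaging such inputs dilutes all their violations at once.

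In this section, $\mathcal X\subset\mathbb R^d$ is a known convex body, and every $h\in\mathcal F$ is continuous and concave with values in $[-1,1]$. We assume no kernel, smoothness or Lipschitz bound.

### 4.1 Reduction to Feasibility Tests

For a level $\tau\in[f^*,1]$ and an accuracy $\epsilon\in(0,2]$, number the constraints and define the convex functions
$$g_0\triangleq\tau-f-\epsilon/2,\qquad g_i\triangleq-c_i-\epsilon/2,\qquad G\triangleq\max_{0\le i\le m}g_i .$$
Then $G\le2$ and $r\le G^++\epsilon/2$. A *test* at $(\tau,\epsilon)$ must either return an input with $G\le\epsilon/4$ or correctly report that $\min G>0$. App. B.3 shows that it suffices to run a test with joint regret $\tilde O((m+d^5)/\epsilon)$.

Checking all constraints to accuracy $\epsilon$ at an input of regret $\rho$ incurs regret about $m\rho/\epsilon^2$. We can afford this only a polylogarithmic number of times, and only at inputs that are already good. A cutting-plane method would need it at about $d$ inputs.

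Put
$$J\triangleq\lceil\log_2d\rceil,\qquad n\triangleq2^J,\qquad\zeta\triangleq\frac{\epsilon}{4(J+1)} .$$
We ask the cutting-plane method only for *leaves*: inputs that may violate a few constraints by as much as $n\zeta$. The next two lemmas hold outside a failure event that App. B specifies and bounds.

**Lemma 4.1.** *There is a procedure $\mathrm{Leaf}(B)$, which may be called up to $n$ times with adaptively chosen sets $B\subseteq\{0,\dots,m\}$. Each call either correctly reports $\min G>0$, ending the test, or returns an input $\mathbf v$ such that:*

1. *$G(\mathbf v)\le n\zeta$;*
2. *$g_i(\mathbf v)\le\zeta$ for all $i\in B$;*
3. *$g_i(\mathbf v)>\zeta$ for at most $\Lambda\sqrt{(m+1)/n}$ indices $i$.*

*If $|B|\le\Lambda\sqrt{(m+1)n}$ in every call, the calls have total joint regret $\tilde O((m+d^5)/\epsilon)$.*

### 4.2 Recursive Midpoints

Suppose we find the constraints that one input violates and require a second input to satisfy them. Each constraint is then badly violated by at most one of the two inputs, so their midpoint has about half the violation.

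We apply this recursively. Each level down the recursion has twice as many inputs to check. Each of them has about twice the regret but needs only a quarter of the evaluations, so all levels cost about the same. Let $\kappa_j\triangleq2^{J-j}\zeta$.

> **Algorithm 2: test at $(\tau,\epsilon)$**
>
> Start with the global working set $B=\emptyset$ and return $\mathrm{Build}(J)$.
>
> $\mathrm{Build}(0)$: return $\mathrm{Leaf}(B)$.
>
> $\mathrm{Build}(j+1)$:
> 1. $\mathbf x\leftarrow\mathrm{Build}(j)$.
> 2. Run $\mathrm{Check}(g_i,\mathbf x,\kappa_j)$ for every $i$, and add the positive indices to $B$.
> 3. $\mathbf x'\leftarrow\mathrm{Build}(j)$.
> 4. Return $(\mathbf x+\mathbf x')/2$.

**Lemma 4.2.** *Algorithm 2 is a correct test, and its joint regret is $\tilde O((m+d^5)/\epsilon)$.*

App. B proves both lemmas and deduces the following theorem.

**Theorem 4.3.** *For every convex body $\mathcal X\subset\mathbb R^d$, there is a decoupled algorithm such that, for every feasible problem with continuous concave functions $\mathcal X\to[-1,1]$, with probability at least $1-\delta$,*
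$$R_T=\tilde O\big(\sqrt{mT}+d^{5/2}\sqrt T\big).$$

Since $r$ is convex, the mean of the input queries is an estimator with regret at most $R_T/T$.

## 5 Lower Bounds

Let $\mathcal X$ be either the standard basis of $\mathbb R^K$ or the simplex that it spans. All instances below are feasible and have affine functions with values in $[-1,1]$ and noise variance 1.

**Theorem 5.1.** *Let $K\ge2$ and $T\ge(m+1)K$. For every algorithm, each of the following holds on some instance.*

(a) *$\mathbb ER_{h,T}\ge\sqrt{KT}/8$ for all $h\in\mathcal F$.*

(b) *$\mathbb ER_{c,T}\ge\sqrt{mT}/8$ for some $c\in\mathcal C$.*

(c) *$\mathbb ER_{f,T}\ge\sqrt{(m+1)KT}/8$, provided the algorithm evaluates all $m+1$ functions at each input it selects and $m+1$ divides $T$.*

(d) *$\mathbb ER_T\ge\sqrt{mKT}/18$, provided $\mathcal X$ is the standard basis and $K\ge10$.*

The proof is in App. C. On $K$ inputs, the usual intervals around sample means, clipped to $[-1,1]$, satisfy Assumption 3.1 with $\Gamma=O(K\log^2(2mKT/\delta))$. Parts (a), (b) and (d) therefore match all four bounds of Theorem 3.3 up to logarithms.

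Part (b) on the simplex shows that Theorem 4.3 is optimal up to logarithms for $m\ge d^5$. Part (c) shows that neither additive bound is possible with coupled queries.

## 6 Conclusion

With decoupled queries, the number of constraints and the complexity of the model contribute separate terms to the regret. This holds for the individual regrets under any kernel, and for the joint regret under concavity.

The results have limits. Our optimality statements are worst-case over models with a given $\Gamma$, so a particular kernel or prior may allow better rates. Theorem 3.3 has an extra factor of about $\log|\mathcal X|$ inside $\Gamma'$, which we have not shown to be necessary. We do not claim that $d^{5/2}$ is optimal, and smaller powers are known without constraints (Fokkema et al., 2024). Finally, Theorem 4.3 counts evaluations and makes no claim about running time.

## A Proof of Theorem 3.3 and Corollary 3.4

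We use a standard martingale inequality. Let $X_1,X_2,\dots\in[0,b]$ be adapted, with conditional means $\mu_1,\mu_2,\dots$. Except with probability $2e^{-\Lambda}$, all partial sums satisfy
$$\sum X_k\le2\sum\mu_k+b\Lambda,\qquad\sum\mu_k\le2\sum X_k+2b\Lambda. \tag{5}$$
Indeed, convexity gives the conditional bounds $\mathbb Ee^{X_k/b}\le e^{(e-1)\mu_k/b}$ and $\mathbb Ee^{-X_k/b}\le e^{-(1-1/e)\mu_k/b}$. Ville's maximal inequality then yields (5).

Condition on the functions. We work on the event that Assumption 3.1 holds, that the at most $T$ completed audits satisfy (1), and that (6) and the $O(m)$ applications of (5) below hold. In each application, the variables are set to zero from the first step at which Assumption 3.1(a) or (6) fails. This makes their stated ranges hold surely. The total failure probability is at most $\delta+O(T+m|\mathcal Q|)e^{-\Lambda}\le2\delta$.

Sums over $j$ range over the at most $T$ steps that are started. We write $w(V)=\sum_{c\in V}w_c$ and use $|\mathcal Q|\le\Lambda$.

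**Step 1: violated constraints have small weight.** We claim that at the start of every step,
$$w\big(\{c:\ r_c(\mathbf z_j)>q\rho_j\}\big)\le1/q\qquad\forall q\in\mathcal Q. \tag{6}$$
There are at most $m|\mathcal X|$ nonempty sets of the form $V=\{c:r_c(\mathbf x)>u\}$, and they do not depend on the run. Fix such a set $V$ and a value $q$. Along the calls to Raise, the process
$$e^{\Lambda'q\,w(V)}\cdot\mathbb 1[\text{no member of }V\text{ has won a }q\text{-lottery}]$$
is a nonnegative martingale that starts at 1. It ever exceeds $e^{\Lambda'}$ with probability at most $e^{-\Lambda'}=e^{-\Lambda}/|\mathcal X|$.

Hence, except with probability $m|\mathcal Q|e^{-\Lambda}$, every such $V$ contains a winner whenever $w(V)>1/q$. By (3) and (4), a winner satisfies $r_c(\mathbf z_j)\le\pi_c\rho_j\le q\rho_j$. The set in (6) thus contains no winner, which proves the claim.

We have $\pi_c\le\bar q$ and $w_c\ge1/m$. Grouping the constraints by the interval $(q\rho_j,2q\rho_j]$ that contains their violation gives the last of the bounds
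$$r_f(\mathbf z_j)\le\rho_j,\qquad r(\mathbf z_j)\le\bar q\rho_j,\qquad\frac1m\sum_cr_c(\mathbf z_j)\le(1+2|\mathcal Q|)\rho_j. \tag{7}$$

**Step 2: the total weight stays small.** Let $P=\sum_j\rho_j$. Let $W=w(\mathcal C)$ and $Z=\sum_h\pi_h^{-2}$, both taken at the end of the run. We bound each of these three quantities in terms of another.

Prices only decrease. By (3), (4), Assumption 3.1(b) and Cauchy–Schwarz,
$$P^2\le T\sum_j\rho_j^2\le T\Gamma Z. \tag{8}$$

Before any lottery, $\sum_h\pi_h^{-2}=1+m/\bar q^2\le2$. A win in a $q$-lottery adds at most $q^{-2}$. The conditional means of these additions sum to at most $\sum_q\Lambda'qW/q^2\le2\Lambda'W$. By (5) and $W\ge1$,
$$Z\le2+4\Lambda'W+\Lambda\le7\Lambda'W. \tag{9}$$

Let $X_j$ be the total weight of the constraints $c$ for which step $j$ draws an audit $(c,q)$ with $r_c(\mathbf z_j)>q\rho_j$. By (1), only such audits can be positive, so the step raises the total weight by at most $X_j$. By (6), $X_j\le1$, and its conditional mean is at most $\sum_q2\alpha q\bar\rho_j/q\le2\alpha\Lambda\bar\rho_j$. Therefore
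$$W\le1+4\alpha\Lambda(P+T\eta)+\Lambda. \tag{10}$$

By definition, $\alpha T\eta\le1$. By (8) and (9), $\alpha P\le\sqrt{7W}$. Substituting in (10) gives $W\le1+5\Lambda+4\Lambda\sqrt{7W}$, and so
$$W=O(\Lambda^2),\qquad P=O(\Lambda\sqrt{\Gamma'T}). \tag{11}$$

**Step 3: no constraint is violated for long.** Fix $c$, and consider a step with $r_c(\mathbf z_j)>2\bar\rho_j$. Let $q$ be the largest power of two for which $a=2q\bar\rho_j<r_c(\mathbf z_j)$. Then $q\in\mathcal Q$ by (7), and $r_c(\mathbf z_j)/2\le a<1$.

The audit $(c,q)$ is drawn with probability at least $\alpha r_c(\mathbf z_j)/2$. If it is drawn, it is positive by (1), and $w_c$ doubles unless the horizon interrupts the step. Since $1/m\le w_c\le W$, such an audit is drawn at most $1+\log_2(mW)=O(\Lambda)$ times. The second inequality in (5) gives
$$\sum_jr_c(\mathbf z_j)\le2(P+T\eta)+O(\Lambda/\alpha)=O(\Lambda/\alpha). \tag{12}$$

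**Step 4: the rounds spent on audits.** Let $N_j$ be the number of rounds in step $j$. An audit with parameter $a\le1$ lasts at most $33\Lambda/a^2\le9\Lambda/\bar\rho_j^2$ rounds. The expected total length of the audits drawn in a step is at most
$$\sum_{c,q}\frac{33\alpha\Lambda}{2q\bar\rho_j}\le\frac{33\Lambda\eta}{\bar\rho_j}\le33\Lambda .$$

Fix $\chi>0$, and let $y_j\in[0,\chi\rho_j]$ be determined at the start of step $j$. Apply (5) with one variable for each possible audit, equal to $y_j$ times its length if it is drawn and zero otherwise. Each variable is at most $9\Lambda\chi/\eta$. Hence
$$\sum_jy_jN_j\le67\Lambda\sum_jy_j+9\Lambda^2\chi/\eta. \tag{13}$$

First take $y_j=r_c(\mathbf z_j)$ and $\chi=\bar q\le2m$. By (12) and $\eta=m\alpha$, we obtain $R_{c,T}=O(\Lambda^2/\alpha)$. This is the first bound of the theorem.

Next take $y_j=\rho_j$ and $\chi=1$. Since $1/\eta\le\sqrt{2\Gamma'T}$, (11) gives
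$$\sum_j\rho_jN_j=O(\Lambda^2\sqrt{\Gamma'T}).$$
Together with (7), this proves the other three bounds. Finally, $\sum_jN_j=T$, so $\min_j\rho_j=O(\Lambda^2\sqrt{\Gamma'/T})$, and (7) proves the corollary. ∎

## B Proof of Theorem 4.3

Put $M=m+d^5$. If $T\le M$, then $R_T\le2T\le2\sqrt{MT}$, so assume $T>M$. Only accuracies $\epsilon\ge\frac34T^{-1/2}$ will occur. Hence $\log d$ and $\log(1/\zeta)$ are $O(\Lambda)$.

Below, "with high probability" means with conditional probability at least $1-2e^{-\Lambda}$ given the past. We analyse the tests as if they ran to completion. Until one such statement fails, the number of these statements, including the uses of (1), is bounded by a fixed polynomial in $T$ and $\Lambda$. For large $C$, they therefore all hold with probability at least $1-\delta$. A requested query outside $\mathcal X$ occurs only after a failure and is replaced by an arbitrary input.

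### B.1 Proof of Lemma 4.1

We use the following published facts. Let $Q$ be a convex body whose uniform distribution has mean $0$ and identity covariance. Let $\mathbb B$ be the unit ball, and let $\xi\sim\mathcal N(0,I_d)$.

* **(F1)** $\mathbb B\subseteq Q\subseteq(d+1)\mathbb B$ (Kannan et al., 1995).
* **(F2)** A closed half-space containing a point $\mathbf z$ contains at least a fraction $1/e-\|\mathbf z\|$ of the volume of $Q$ (Bertsimas and Vempala, 2004).
* **(F3)** If $\Pr(\xi\in\mathcal K)\ge1/2$, then $\Pr(\xi\notin\mathcal K+t\mathbb B)\le e^{-t^2/2}$. A 1-Lipschitz function of $\xi$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$. These are the Gaussian concentration inequalities (see Vershynin, 2018).

**Probes.** Given $I\subseteq\{0,\dots,m\}$, set $\theta_i=\zeta$ for $i\in I$ and $\theta_i=n\zeta$ otherwise. Define the convex function $H=\max_ig_i/\theta_i$, and let $k=\lceil\log_2(1/\zeta)\rceil$.

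To *probe* $\mathbf x$, run $\mathrm{Check}(g_i,\mathbf x,A\theta_i)$ for all $i$, successively for $A=2^k,2^{k-1},\dots,1$. Return $(A,i)$ at the first positive check, and return "clear" if there is none.

On entering level $A$ we have $H(\mathbf x)\le2A$. At the first level this follows from $G\le2$, and at later levels from (1). Thus "clear" implies $H(\mathbf x)\le1$, while the answer $(A,i)$ implies
$$H(\mathbf x)\le2A,\qquad g_i(\mathbf x)>A\theta_i/2,\qquad A\theta_i<2. \tag{14}$$

Since $\epsilon/2=2(J+1)\zeta\le2n\zeta$, any input with $H\le2A$ has $r\le4An\zeta$. Summing over the levels, the regret of a probe is
$$O\Big(\Lambda n\zeta\sum_i\theta_i^{-2}\Big)=\tilde O\Big(\frac{m/d+d|I|}{\epsilon}\Big). \tag{15}$$

**The procedure.** All calls within a test share a convex body $Q$, initially $\mathcal X$. A call $\mathrm{Leaf}(B)$ repeats the following.

1. Let $\mathbf v$ be the centroid of $Q$. Form $I$ from $B$ and $\lceil\sqrt{(m+1)n}\rceil$ fresh independent uniform indices. Probe $\mathbf v$.
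2. If the probe is clear, return $\mathbf v$. Otherwise cut $Q$ as described below.
3. If the test has now made $D\triangleq\lceil4d\log(16d/\zeta)\rceil$ cuts, report $\min G>0$.

A clear probe gives properties 1 and 2 of the lemma. The point $\mathbf v$ is fixed before the indices are drawn. If more than $\Lambda\sqrt{(m+1)/n}$ indices have $g_i(\mathbf v)>\zeta$, then with high probability one of them is drawn and the probe is not clear. This gives property 3.

**A set that the cuts must preserve.** Let $S$ be a simplex of maximum volume in $\mathcal X$. By maximality, $\mathcal X$ lies in a translate of $-dS$. If $\min G\le0$, fix a minimizer $\mathbf x^\circ$ and define the simplex
$$S^\circ=(1-\zeta/16)\mathbf x^\circ+(\zeta/16)S .$$
Then $G\le\zeta/8$ on $S^\circ$, and $\operatorname{vol}S^\circ\ge(\zeta/(16d))^d\operatorname{vol}\mathcal X$.

We will show that each cut retains $S^\circ$ and removes at least a quarter of the volume of $Q$. Since $(3/4)^D<(\zeta/(16d))^d$, the report in item 3 is then correct.

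**The cut, part 1: a neighbourhood of low regret.** Use affine coordinates in which $Q$ has centroid $0$ and identity covariance. Put
$$\nu=\big(10(k+1)(\sqrt d+\sqrt{2\Lambda})\big)^{-1}.$$
Start from $\mathbf z=0$, with the answer $(A,i)$ of its probe. Probe $10\Lambda$ independent points $\mathbf z+\nu\xi$. If some answer $(A',i')$ has $A'>A$, move $\mathbf z$ to that point, adopt its answer, and repeat. Otherwise stop.

Each move at least doubles $A$, so there are at most $k+1$ stages. With high probability, each draw has $\|\xi\|\le\sqrt d+\sqrt{2\Lambda}$. All the probed points then have norm at most $1/10$ and lie in $Q$ by (F1).

At the final stage, all $10\Lambda$ draws lie in the closed convex set
$$\mathcal K=\{\mathbf u:\ \mathbf z+\nu\mathbf u\in\mathcal X,\ H(\mathbf z+\nu\mathbf u)\le2A\}.$$
At any stage where this set has Gaussian measure below $0.9$, that outcome has probability at most $0.9^{10\Lambda}\le e^{-\Lambda}$. We may therefore assume $\Pr(\xi\in\mathcal K)\ge0.9$.

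It follows that $\mathbb B\subseteq\mathcal K$. Otherwise a half-space meeting $\mathbb B$ would miss $\mathcal K$, and such a half-space has Gaussian measure above $0.15$. By convexity, $\mathcal K+t\mathbb B\subseteq(1+t)\mathcal K$. Put $\mathcal K_0=\mathcal K\cap(-\mathcal K)$ and $\lambda=1/(48(1+\sqrt{2\Lambda}))$. Then (F3) gives
$$\Pr(\lambda\xi\notin\mathcal K_0/48)\le2e^{-\Lambda}. \tag{16}$$

**The cut, part 2: a separating direction.** Let $a=A\theta_i\in[\zeta,2)$ and $\psi(\mathbf u)=g_i(\mathbf z+\nu\mathbf u)$. By (14), $\psi(0)>a/2$. On $\mathcal K_0$ we have $\psi\le2a$, and also $\psi(\mathbf u)\ge2\psi(0)-\psi(-\mathbf u)\ge-a$.

Since $\mathcal K_0/2+\mathbb B/2\subseteq\mathcal K_0$, the subgradients of $\psi$ on $\mathcal K_0/2$ have norm at most $6a$. Let $\bar\psi$ be the supremum of the supporting affine functions of $\psi$ at points of $\mathcal K_0/2$. This function is convex and $6a$-Lipschitz on $\mathbb R^d$. It is at most $\psi$ wherever $\psi$ is defined, and it equals $\psi$ on $\mathcal K_0/2$.

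On $\mathcal K_0/24$, convexity gives $\bar\psi\le\psi(0)+a/16$. Outside that set we use the Lipschitz bound, (16) and Cauchy–Schwarz. This yields
$$\mathbb E\bar\psi(2\lambda\xi)\le\psi(0)+a/16+12a\lambda\sqrt{2de^{-\Lambda}}\le\psi(0)+a/8. \tag{17}$$

Define $\mathbf p=\mathbb E\nabla\bar\psi(\lambda\xi)$. Gaussian integration by parts gives $\mathbf p=\lambda^{-1}\mathbb E[\bar\psi(\lambda\xi)\xi]$. Convexity gives $\nabla\bar\psi(\mathbf u)\cdot\mathbf u\le\bar\psi(2\mathbf u)-\bar\psi(\mathbf u)$. For every $\mathbf y$ in the domain of $\psi$, therefore,
$$\begin{aligned}\psi(\mathbf y)&\ge\mathbb E\big[\bar\psi(\lambda\xi)+\nabla\bar\psi(\lambda\xi)\cdot(\mathbf y-\lambda\xi)\big]\\&\ge\mathbf p\cdot\mathbf y+2\,\mathbb E\bar\psi(\lambda\xi)-\mathbb E\bar\psi(2\lambda\xi)\\&>\mathbf p\cdot\mathbf y+3a/8 .\end{aligned}$$
The last line uses Jensen's inequality, (17) and $\psi(0)>a/2$. If $\mathbf z+\nu\mathbf y\in S^\circ$, then $\psi(\mathbf y)\le a/8$, and so
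$$\mathbf p\cdot\mathbf y<-a/4. \tag{18}$$

**The cut, part 3: estimating the direction.** For a large absolute constant $C'$, let
$$N=\Big\lceil C'\Lambda\Big(\frac{d+2}{\nu\lambda a}\Big)^2\Big\rceil=\tilde O(d^3/a^2).$$
Draw fresh $\xi_1,\dots,\xi_N$, observe a noisy value $Y_l$ of $g_i(\mathbf z+\nu\lambda\xi_l)$ for each, and put
$$\hat{\mathbf p}=\frac1{N\lambda}\sum_lY_l\xi_l .$$
Replace $Q$ by $\{\mathbf x\in Q:\hat{\mathbf p}\cdot(\mathbf x-\mathbf z)\le0\}$. If $\hat{\mathbf p}=0$, use any nonzero normal instead. By (F2) and $\|\mathbf z\|\le1/10$, each side of the cut has more than a quarter of the volume.

By (16), with high probability each $\lambda\xi_l$ lies in $\mathcal K_0/48$. Each query then has regret at most $4An\zeta$, so the $N$ queries have total regret
$$\tilde O\big(d^3An\zeta/(A\theta_i)^2\big)=\tilde O(d^4/\epsilon). \tag{19}$$

On the same event, $Y_l$ equals $\bar Y_l\triangleq\bar\psi(\lambda\xi_l)+\text{noise}$. The pairs $(\bar Y_l,\xi_l)$ are independent and identically distributed. By convexity and (17), $\mathbb E\bar Y_l\in[\psi(0),\psi(0)+a/8]\subset[0,5]$. By (F3), $\bar Y_l$ therefore has sub-Gaussian norm $O(1)$.

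For a fixed $\mathbf y$, the product $\bar Y_l\,\xi_l\cdot\mathbf y$ thus has sub-exponential norm $O(\|\mathbf y\|)$ and mean $\lambda\mathbf p\cdot\mathbf y$. Since $N\ge\Lambda$, Bernstein's inequality (Vershynin, 2018) gives, with high probability,
$$|(\hat{\mathbf p}-\mathbf p)\cdot\mathbf y|=O\big(\lambda^{-1}\|\mathbf y\|\sqrt{\Lambda/N}\big).$$

Apply this to the $d+1$ vectors $\mathbf y$ for which $\mathbf z+\nu\mathbf y$ is a vertex of $S^\circ$. By induction these vertices lie in $Q$ before the cut, so $\|\mathbf y\|\le(d+2)/\nu$ by (F1). The error is then at most $a/4$. By (18), $\hat{\mathbf p}\cdot\mathbf y<0$ at every vertex, and the cut retains $S^\circ$.

**Total regret.** A test makes at most $D=\tilde O(d)$ cuts and at most $n+D(1+10\Lambda(k+1))=\tilde O(d)$ probes. Each probe has $|I|=\tilde O(\sqrt{md})$. The bounds (15) and (19) hold whether or not $\min G\le0$. The total regret is
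$$\tilde O\Big(\frac{m+d^{5/2}\sqrt m+d^5}{\epsilon}\Big)=\tilde O(M/\epsilon).\qquad∎$$

### B.2 Proof of Lemma 4.2

**Correctness.** We show by induction that the output of $\mathrm{Build}(j)$ satisfies $G\le(j+1)\kappa_j$, and satisfies $g_i\le\zeta$ for every $i$ that belonged to $B$ when the call began. For $j=0$, this is Lemma 4.1. The second property passes to midpoints because $B$ only grows.

For the first property, fix an index $i$ in $\mathrm{Build}(j+1)$. If its check is negative, then $g_i(\mathbf x)\le\kappa_j$. If its check is positive, then $i$ enters $B$, and $g_i(\mathbf x')\le\zeta\le\kappa_j$. In both cases, $g_i\le(j+1)\kappa_j$ at the other endpoint. Hence
$$g_i\Big(\frac{\mathbf x+\mathbf x'}2\Big)\le\frac{(j+2)\kappa_j}{2}=(j+2)\kappa_{j+1}.$$
At the top level, $G\le(J+1)\zeta=\epsilon/4$.

**Size of the working set.** An index enters $B$ only if $g_i(\mathbf x)>\kappa_j/2\ge\zeta$, where $\mathbf x$ is an average of leaves already returned. By convexity, $g_i>\zeta$ at one of those leaves. There are at most $n$ leaves, so property 3 gives $|B|\le\Lambda\sqrt{(m+1)n}$. Lemma 4.1 therefore bounds the regret of the calls to Leaf by $\tilde O(M/\epsilon)$.

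**Regret of the checks.** For each $j<J$, at most $2^{J-j-1}$ inputs are checked with parameter $\kappa_j$. Each such input has regret at most $(j+1)\kappa_j+\epsilon/2\le3(J+1)\kappa_j$ and receives $O(m\Lambda/\kappa_j^2)$ evaluations. The total is
$$O\Big(\sum_{j<J}2^{J-j}\,\frac{m\Lambda(J+1)}{\kappa_j}\Big)=O\Big(\frac{m\Lambda(J+1)^2}{\zeta}\Big)=\tilde O(m/\epsilon).\qquad∎$$

### B.3 From Tests to Cumulative Regret

Define
$$\phi(\tau)=\min_{\mathbf x\in\mathcal X}\max\Big\{\tau-f(\mathbf x),\ \max_{c\in\mathcal C}(-c(\mathbf x))\Big\}.$$
This function is convex and 1-Lipschitz, and $\phi(\tau)>0$ implies $\tau>f^*$. A test that reports $\min G>0$ certifies $\phi(\tau)>\epsilon/2$. A test that returns $\mathbf x$ certifies $\phi(\tau)\le3\epsilon/4$ and $r(\mathbf x)\le3\epsilon/4$.

The algorithm runs in epochs. Each epoch starts from a pair $(\tau_0,\epsilon)$ with $f^*\le\tau_0\le1$ and $\phi(\tau_0)\le\epsilon$. The first pair is $(1,2)$.

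1. Run tests at $(\tau_0-\Delta,\epsilon)$ for $\Delta=0,\epsilon/2,\epsilon,2\epsilon,\dots$, until one returns an input $\mathbf x$.
2. Evaluate $f$ at $\mathbf x$ for $\lceil M/\epsilon^2\rceil$ rounds.
3. Start the next epoch from $(\tau_0-\Delta,3\epsilon/4)$.

We must verify that every tested level is at least $f^*$. If the test with $\Delta=0$ returns no input, the Lipschitz property gives $\phi(\tau_0-\epsilon/2)>0$. If a test with $\Delta>0$ returns no input, convexity gives
$$\phi(\tau_0-2\Delta)\ge2\phi(\tau_0-\Delta)-\phi(\tau_0)>0 .$$
In both cases the next level exceeds $f^*\ge-1$. In particular $\Delta\le2$ throughout, so a test returns an input after $O(\log(4/\epsilon))$ attempts. The starting conditions then hold for the next epoch.

By Lemma 4.2, an epoch has regret $\tilde O(M/\epsilon)$. An epoch other than the first begins within $T$ rounds only if item 2 of the preceding epoch was completed. This requires $\epsilon\ge\frac34\sqrt{M/T}$. Summing the geometric series gives $R_T=\tilde O(\sqrt{MT})$. ∎

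## C Proof of Theorem 5.1

Parts (a)–(c) use the averaging argument of Auer et al. (2002). Write $x_a$ for the $a$-th coordinate of $\mathbf x$, and let $N_a=\sum_t(\mathbf x_t)_a\in[0,T]$. Reference instances serve only to define probability laws, so they need not be feasible.

**(a)** Let $\Delta=\frac12\sqrt{K/T}$. In instance $a$, every function equals $-\Delta(1-x_a)$, so every individual regret is $\Delta(T-N_a)$. In the reference instance, every function equals $-\Delta$.

The laws of the observations satisfy $\mathrm{KL}(P_0\|P_a)\le\Delta^2\,\mathbb E_0N_a/2$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_a\mathbb E_aN_a\le\frac TK+\frac{T\Delta}2\sqrt{\frac TK}\le\frac{3T}4 .$$
Some instance therefore has expected regret at least $\Delta T/4=\sqrt{KT}/8$.

**(b)** Let $\Delta=\frac12\sqrt{m/T}$. In instance $(i,a)$, take $c_i=-\Delta(1-x_a)$ and let all other functions vanish. In the reference instance, all functions vanish.

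The divergence is at most $\Delta^2\,\mathbb E_0T_i/2$, where $T_i$ counts the evaluations of $c_i$. Since $\sum_iT_i\le T$, the average of $\mathbb E_{i,a}N_a$ over $(i,a)$ is at most $T/K+\frac{T\Delta}2\sqrt{T/m}\le3T/4$. Some instance therefore has $\mathbb ER_{c_i,T}\ge\Delta T/4=\sqrt{mT}/8$.

**(c)** Let all constraints vanish. The algorithm observes $f$ only $T'=T/(m+1)$ times, and each selected input is charged $m+1$ times. Apply the argument of (a) to $f$ alone, with horizon $T'$. This gives $\mathbb ER_{f,T}\ge(m+1)\sqrt{KT'}/8$.

**(d)** Let $L=\lceil4T/K\rceil$, so that $L\le5T/K\le T/2$. Let $\Delta=\frac12\sqrt{m/L}$. Choose a map $\iota:[K]\to[m]$ and an index $a\in[K]$ uniformly and independently.

In the reference instance $P_\iota$, take $f=0$ and $c_i(\mathbf e_b)=-\Delta\,\mathbb 1[i=\iota(b)]$. The instance $P_{\iota,a}$ is the same, except that all constraints vanish at $\mathbf e_a$. It is feasible, and its joint regret is $\Delta(T-N_a)$.

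Stop the run at the $L$-th query of $\mathbf e_a$, or at round $T$ if that comes first. The stopped history determines whether $N_a\ge L$. On this history, $\mathrm{KL}(P_{\iota,a}\|P_\iota)$ equals $\Delta^2/2$ times the expected number of evaluations of $c_{\iota(a)}$ at $\mathbf e_a$ under $P_{\iota,a}$.

The law $P_{\iota,a}$ does not depend on $\iota(a)$. Averaging over $\iota(a)$ therefore bounds the divergence by $\Delta^2L/(2m)=1/8$, and the total variation distance by $1/4$.

Also, $\sum_aP_\iota(N_a\ge L)\le T/L\le K/4$. Hence $P_{\iota,a}(N_a<L)\ge1/2$ on average over $(\iota,a)$. Some instance thus satisfies
$$\mathbb ER_T\ge\frac{\Delta(T-L)}2\ge\frac{\Delta T}4\ge\frac{\sqrt{mKT}}{8\sqrt5}\ge\frac{\sqrt{mKT}}{18}.\qquad∎$$
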